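# Minimax optimal Poisson subsampling for quantile regression with longitudinal data of growing dimension and cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson subsampling for longitudinal quantile regression when the number of covariates $p$ and the number of measurements per subject $m$ may grow with the expected subsample size $r$. An unweighted one-step estimator is proposed, and its asymptotic properties are established for fixed covariates under the condition $mp=o(r)$. With optimal probabilities, its mean squared error attains the exact asymptotic minimax risk over all response-free sampling schemes and all estimators. This risk never exceeds the A-optimal risk of inverse probability weighting, and it can be smaller by an arbitrarily large factor. The condition $mp=o(r)$ is sharp. For time-invariant covariates, the minimax rate is shown to be $p/(rm)+p^2/r^2$ for every $m$. An algorithm with estimated densities and correlations attains the same optimal risk.

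## 1. Introduction

Cohort studies and monitoring systems follow many subjects over many occasions. Their covariates are often available in full, while responses can be collected or processed for only some of the subjects. One then has to decide which subjects to use and how to combine their correlated measurements.

For independent data, Wang *et al.* [19] derived A-optimal subsampling probabilities for logistic regression. Wang and Ma [18] and Ai *et al.* [1] treated quantile regression. These methods use inverse probability weights, and Wang *et al.* [20] showed for generalized linear models that dropping the weights improves efficiency when the sampling fraction is small. A related literature selects observations through optimal design; see [12] for bounded designs and [6] for quantile regression in fixed dimension. For least squares, Wang *et al.* [21] and Allen-Zhu *et al.* [2] attained the A-optimal design value in growing dimension, the latter when $p=o(r)$. For quantile regression, Shen *et al.* [14] obtained the rate $p/r$ by stochastic approximation with Gaussian covariates.

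For longitudinal mean regression, weighted subsampling in growing dimension is studied in [10]. Shan *et al.* [13] developed response-free cluster subsampling with weighted and unweighted estimators. The work closest to ours is Li, Zhang and Yuan [9] on longitudinal quantile regression. For fixed $p$ and $m$, their Theorems 2.1 and 2.2 give $\sqrt r$-consistency and asymptotic normality of a weighted smoothed estimator. Their Theorem 3.1 minimizes the trace of its asymptotic covariance. This leaves open how small the error of an arbitrary procedure can be, and how large $p$ and $m$ may become.

This paper makes three contributions. (i) We construct an estimator with a mean-square linear expansion when $mp=o(r)$. No logarithmic factor is needed, and the covariates need only have bounded norms and a nondegenerate Gram matrix. (ii) We identify the exact minimax risk in this range and attain it by Poisson subsampling. This improves the optimum of [9] even for fixed $p$ and $m$. (iii) We show that the range cannot be enlarged, because within-subject dependence can add a term of order $p^2/r^2$ to the risk even when the residual signs are uncorrelated.

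Section 2 defines the estimator and gives its asymptotic properties. Section 3 treats optimality, sharpness and implementation. Section 4 concludes. The proofs follow the references.

## 2. Poisson subsampling for quantile regression

This section sets out the model and then introduces the estimator and its properties.

### 2.1. Model and estimating functions

For $i=1,\dots,n$, let $X_i$ be a nonrandom $m\times p$ matrix with rows $x_{ij}^\top$, and let
$$
Y_i=X_i\beta_0+\varepsilon_i,\qquad P(\varepsilon_{ij}\le0)=\tau ,
$$
where $\tau\in(0,1)$ is fixed. Subjects are independent. The error $\varepsilon_{ij}$ has distribution function $F_{ij}$ and density $f_{ij}$. With indicators taken componentwise, put
$$
\psi_i=\tau-I(\varepsilon_i\le0),\qquad V_i=\operatorname{Cov}(\psi_i),\qquad \Gamma_i=\operatorname{diag}\{f_{ij}(0)\}_{j=1}^m .
$$
Let $\bar\Gamma_i=\operatorname{diag}\{\bar\gamma_{ij}\}$ and a symmetric matrix $R_i$ be working versions of $\Gamma_i$ and $V_i$. Define
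$$
Z_i=R_i^{-1}\bar\Gamma_iX_i,\qquad J_i=X_i^\top\bar\Gamma_iR_i^{-1}\bar\Gamma_iX_i .
$$
As in [8, 9], subject $i$ contributes the estimating function $Z_i^\top\{\tau-I(Y_i\le X_i\beta)\}$. The theorems of [9] take $\bar\Gamma_i=\Gamma_i$.

Throughout, $p\le r\le n$, the symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and
$$
h=\frac pr,\qquad \nu=\frac{mp}{r},\qquad \delta^2=\frac{p}{rm}+\frac{p^2}{r^2}.
$$

### 2.2. Unweighted one-step estimation

Let $\pi_i$ be the inclusion probability of subject $i$. The following conditions involve constants $K,L\ge1$ and $\rho\in(0,1/2]$.

- **(C1)** $\|\beta_0\|\le K$.
- **(C2)** Each $f_{ij}$ is $L$-Lipschitz, $f_{ij}(0)\ge1/L$, and $E(|\varepsilon_{ij}|\wedge\sqrt p)^4\le L$. The eigenvalues of $V_i$ lie in $[1/L,L]$.
- **(C3)** The eigenvalues of $\bar\Gamma_i$ and $R_i$ lie in $[1/K,K]$.
- **(C4)** $(nm)^{-1}\sum_iX_i^\top X_i\succeq K^{-1}I$ and $n\ge32K^2p\log p$.
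- **(C5)** $\max_{i,j}\|x_{ij}\|^2\le Kp$.
- **(C6)** $\sum_i\pi_i\le r$ and $\rho r/n\le\pi_i\le1$.

For fixed $p$ and $m$, these conditions add to those of [9] only the lower bounds on $f_{ij}(0)$ and $V_i$. The moment bound in (C2) is then automatic. Condition (C2) does not require a joint density for $\varepsilon_i$. The logarithm in (C4) concerns the full sample size only.

Draw independent times $U_i$, uniform on $[0,1/\pi_i]$. The set $\{i:U_i\le1\}$ is a Poisson subsample with probabilities $\pi_i$. Subjects with $U_i\le\rho$ form the pilot sample, and the main sample is $\mathcal I=\{i:\rho<U_i\le1\}$.

Let $y_{ij}^\circ$ be $y_{ij}$ clipped to $[-K^2\sqrt p,K^2\sqrt p]$. For a constant $A\ge1$, set
$$
T=\delta^{-3/10},\qquad \chi(z)=\frac{\operatorname{sgn}(z)(|z|-T)_+}{T},
$$
$$
\eta_0=\delta^{-1/3},\qquad \eta(u)=\Big\{\frac1{\eta_0}+\frac{(u-\rho/2)_+}{A}\Big\}^{-1}.
$$
Start from $\beta(0)=0$. At each time $u=U_i\le\rho$, update
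$$
\beta(u)=\beta(u-)+\frac{\eta(u)}{rm}\sum_{j=1}^mx_{ij}\Big[\tau-I\{y_{ij}\le x_{ij}^\top\beta(u-)\}+\chi\{y^\circ_{ij}-x_{ij}^\top\beta(u-)\}\Big],\tag{1}
$$
and keep $\beta(u)$ constant between updates. The pilot estimator is
$$
\tilde\beta_{\mathcal P}=\frac4\rho\int_{3\rho/4}^{\rho}\beta(u)\,du .
$$
For $\alpha\in(0,1]$, the final estimator is
$$
\tilde\beta=\tilde\beta_{\mathcal P}+\hat M^{-1}\sum_{i\in\mathcal I}Z_i^\top\{\tau-I(Y_i\le X_i\tilde\beta_{\mathcal P})\},\qquad \hat M=\sum_{i\in\mathcal I}J_i+\alpha rmI.\tag{2}
$$
Let $\mathcal E_u$ be the event $\sum_{i:U_i>u}X_i^\top X_i\succeq nmI/(4K)$. Both estimators are set to zero in the rare case that $\mathcal E_\rho$ fails.

One-step estimation is classical [3]. Averaging, and comparison with a linear recursion, follow Polyak and Juditsky [11], and a two-phase step size for quantile regression appears in [14]. The term $\chi$ addresses a difficulty caused by general covariates. A small error in $\beta$ can produce large errors in a few fitted values, where the sign score saturates. Adding $\chi$ corrects these errors at the cost of a negligible bias.

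Below, $c$ and $C$ denote positive constants depending only on $K,L,\tau,\rho,A$, unless stated otherwise.

**Theorem 2.1.** *Under (C1), (C2) and (C4)–(C6), there is $A_0=A_0(K,L,\tau,\rho)$ with the following property. If $A\ge A_0$ and $p\le cr$, then for every $m$,*
$$
E\|\tilde\beta_{\mathcal P}-\beta_0\|^2\le C\Big(\frac p{rm}+\frac{p^2}{r^2}\Big).
$$

Fix $A\ge A_0$ from now on, and define
$$
M=(1-\rho)\sum_i\pi_iJ_i,\qquad \Lambda=M^{-1}\sum_{i\in\mathcal I}Z_i^\top\psi_i,
$$
$$
V=\operatorname{Cov}(\Lambda)=M^{-1}\Big\{(1-\rho)\sum_i\pi_iZ_i^\top V_iZ_i\Big\}M^{-1}.
$$

**Theorem 2.2.** *Under (C1)–(C6), if $\nu\le c$ and $\max_i\|\bar\Gamma_i-\Gamma_i\|\le\kappa$, then*
$$
E\|\tilde\beta-\beta_0-\Lambda\|^2\le C\,\frac p{rm}\Big(\alpha+\frac{\kappa^2+\nu^{1/60}}{\alpha^2}\Big).\tag{3}
$$
*Suppose that $mp=o(r)$ and $\kappa\to0$, and let $\alpha\to0$ so slowly that the last factor in (3) tends to zero. Then $E\|\tilde\beta-\beta_0\|^2=\{1+o(1)\}\operatorname{tr}V$ and*
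$$
\frac1p\sum_{k=1}^p\sup_z\Big|P\big\{V_{kk}^{-1/2}(\tilde\beta_k-\beta_{0k})\le z\big\}-\Phi(z)\Big|\to0 ,
$$
*where $\Phi$ is the standard normal distribution function. If $p$ is fixed, then $V^{-1/2}(\tilde\beta-\beta_0)\xrightarrow{d}N(0,I)$.*

## 3. Optimal Poisson subsampling

This section determines the smallest attainable risk, shows that the growth condition is sharp, and gives an algorithm with estimated working matrices.

### 3.1. Minimax optimal subsampling strategy

Consider the bounded A-optimal design problem, as in [2, 12, 21],
$$
\mathcal L_r=\min\Big\{\operatorname{tr}\Big(\sum_i\pi_iJ_i\Big)^{-1}:\ 0\le\pi_i\le1,\ \sum_i\pi_i\le r\Big\}.\tag{4}
$$
This is a convex program. Uniform probabilities give $\mathcal L_r\le Cp/(rm)$. The inequality $\operatorname{tr}B^{-1}\ge p^2/\operatorname{tr}B$ for positive definite $B$ gives $\mathcal L_r\ge cp/(rm)$. For a minimizer $\pi^*$ of (4), we use
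$$
\pi_i^{\rm opt}=(1-\rho)\pi_i^*+\rho r/n.\tag{5}
$$

Fix $X_i,\bar\Gamma_i,R_i$ satisfying (C3)–(C5), where each $R_i$ is the covariance matrix of some vector of Bernoulli$(\tau)$ variables. Let $\mathcal M(\kappa)$ contain all models that satisfy (C1), (C2) and
$$
\max_i\|\Gamma_i-\bar\Gamma_i\|\le\kappa,\qquad \max_i\|V_i-R_i\|\le\kappa .
$$
Here $L$ is at least a sufficiently large constant $L_0(K,\tau)$. A neighbourhood is used because exact knowledge of $V_i$ would supply further moment restrictions on $\beta_0$.

A *sequential scheme* selects distinct subjects one at a time. Each choice, and the decision to stop, may depend on all covariates, the responses already seen, and external randomization. The expected sample size must be at most $r$ under every model. The scheme is *response-free* if its choices do not use the responses.

Let $\mathcal R(\kappa)$ be the infimum of $\sup_{\mathcal M(\kappa)}E\|\hat\beta-\beta_0\|^2$ over all response-free schemes and all estimators. Let $\mathcal R^{\rm seq}(\kappa)\le\mathcal R(\kappa)$ be the corresponding infimum over sequential schemes.

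**Theorem 3.1.** *Suppose that $mp=o(r)$, and fix $\kappa\in(0,1]$.*

*(a) With the probabilities (5) and $\alpha=\sqrt\kappa$,*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal M(\kappa)}\frac{E\|\tilde\beta-\beta_0\|^2}{\mathcal L_r}\le(1-\rho)^{-2}+C\kappa^{1/4}.
$$

*(b) We have $\liminf_n\mathcal R(\kappa)/\mathcal L_r\ge1$. Consequently,*
$$
\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\Big|\frac{\mathcal R(\kappa)}{\mathcal L_r}-1\Big|=0 .
$$

*(c) If also $mp\min\{p,\log(en/r)\}=o(r)$, then (b) holds for $\mathcal R^{\rm seq}$.*

To compare with [9], take $\bar\Gamma_i=\Gamma_i$ and $R_i=V_i=V_0$. For any probabilities and any working correlation, the covariance matrix in Theorem 2.2 of [9] has the form $V_{\rm w}=\sum_i\pi_iB_iV_0B_i^\top$ with $\sum_i\pi_iB_i\Gamma_iX_i=I$. Writing $M_\pi=\sum_i\pi_iJ_i$, we have the Gauss–Markov identity
$$
V_{\rm w}-M_\pi^{-1}=\sum_i\pi_i(B_i-M_\pi^{-1}Z_i^\top)V_0(B_i-M_\pi^{-1}Z_i^\top)^\top\succeq0 .
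$$
Thus $\mathcal L_r$ is at most the optimum in Theorem 3.1 of [9].

The gain can be arbitrarily large. Take $m=p=1$, $\Gamma_i=1$ and $r=o(n)$. For fixed $a\in(0,1)$, let $x_i=1$ for a fraction $a^2$ of the subjects and $x_i=a$ for the rest. Then $\mathcal L_r=\tau(1-\tau)/r$ for large $n$, whereas the weighted optimum is
$$
\Big(\frac{\sum_i x_i}{\sum_i x_i^2}\Big)^2\mathcal L_r\ge\frac{\mathcal L_r}{4a^2}.
$$

### 3.2. Sharpness of the growth condition

The second term in Theorem 2.1 cannot be removed by another estimator or another sampling scheme.

**Theorem 3.2.** *(a) Suppose that $x_{ij}=x_i$ and $\bar\Gamma_i=\gamma_iI$. For $\kappa\in(0,1]$, all $p\le r$ and all $m$,*
$$
c\Big(\frac p{rm}+\frac{p^2}{r^2}\Big)\le\mathcal R^{\rm seq}(\kappa)\le\mathcal R(\kappa)\le C\Big(\frac p{rm}+\frac{p^2}{r^2}\Big),
$$
*where $c$ may also depend on $\kappa$.*

*(b) Consider any sequence with $p\log p=o(n)$ and $\liminf mp/r>0$, such that either $m\tau$ is an integer or $m\to\infty$. For every $B>0$, there are constants $K,L$ and arrays $(X_i,\bar\Gamma_i,R_i)$, satisfying (C3)–(C5) for large $n$, for which*
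$$
\liminf_{n\to\infty}\mathcal R^{\rm seq}(0)/\mathcal L_r\ge B .
$$

Part (a) includes $R_i=\tau(1-\tau)I$. Even with uncorrelated residual signs, therefore, the worst-case rate stops improving once $m$ exceeds $r/p$.

### 3.3. Algorithm with estimated working matrices

Suppose that $\Gamma_i=\Gamma$ and $V_i=V_0$ are common to all subjects but otherwise unknown, with eigenvalues in $[1/K,K]$.

**Algorithm 1.**

1. Run (1) with budget $r_0$, uniform probabilities and $\rho=1/2$. Let $\hat\varepsilon_i$ be the residuals from this pilot estimator on the associated main sample $\mathcal I_0$. With $\hat\psi_i=\tau-I(\hat\varepsilon_i\le0)$ and $b_0=r_0^{-1/4}$, compute
$$
\hat V_0=\frac1{|\mathcal I_0|}\sum_{i\in\mathcal I_0}\hat\psi_i\hat\psi_i^\top,\qquad \hat\Gamma=\operatorname{diag}\Big\{\frac1{2b_0|\mathcal I_0|}\sum_{i\in\mathcal I_0}I(|\hat\varepsilon_{ij}|\le b_0)\Big\}_{j=1}^m .
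$$
Clip their eigenvalues to $[1/K,K]$. Use identity matrices if $\mathcal I_0$ is empty.
2. Compute (5) with budget $r-r_0$, $\bar\Gamma_i=\hat\Gamma$ and $R_i=\hat V_0$.
3. Replace $X_i$ by zero for every subject used in Step 1, and replace $K$ by $4K$. Return zero if (C4) now fails. Otherwise draw new times $U_i$ and compute (1) and (2).

**Theorem 3.3.** *Assume (C1), (C2), (C4), (C5), $p\log p=o(n)$ and $m(p+\log m)=o(r)$. Choose $r_0=o(r)$ with $m(p+\log m)=o(r_0)$. Algorithm 1 uses at most $r$ subjects in expectation. For fixed $\rho$ and $\alpha$,*
$$
\limsup_{n\to\infty}\frac{E\|\tilde\beta-\beta_0\|^2}{\mathcal L_r}\le(1-\rho)^{-2}+C\sqrt\alpha ,
$$
*where $\mathcal L_r$ is computed from the true $\Gamma$ and $V_0$.*

The right side is made arbitrarily close to one by choosing first $\rho$ and then $\alpha$ small.

## 4. Conclusion

Poisson subsampling followed by an unweighted one-step correction attains the minimax risk for longitudinal quantile regression when $mp=o(r)$, and this range is sharp. The gain over inverse probability weighting relies on a correctly specified quantile model. The exponents in the tuning parameters and in (3) were chosen for the proofs, and no claim is made about small-sample performance. We do not know the weakest tail condition that suffices when $p$ grows, or whether the extra condition in Theorem 3.1(c) is needed.

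## Auxiliary lemmas and proofs of the theorems

We use four published results.

- **Matrix concentration** [16]. Let $B_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\sum_iEB_i\succeq\mu I$. Then $P\{\lambda_{\min}(\sum_iB_i)\le\mu/2\}\le de^{-\mu/(8b)}$. If they are identically distributed with mean of bounded norm, the average of $N$ of them has operator-norm error $O_p[\{b\log(2d)/N\}^{1/2}]$, provided this quantity tends to zero.
- **Burkholder–Rosenthal inequality** [5]. Martingale differences $\xi_l$ satisfy $E(\sum_l\xi_l)^4\le CE\{\sum_lE(\xi_l^2\mid\text{past})\}^2+C\sum_lE\xi_l^4$.
- **Van Trees inequality** [7, 17]. Consider a model with continuously differentiable densities, centred score and Fisher information $\mathsf I(\beta)$. Let the prior have a continuously differentiable density on a cube, vanishing on the boundary, with information $\mathsf I_0$. Then every estimator has Bayes squared error at least $\operatorname{tr}\{E\mathsf I(\beta)+\mathsf I_0\}^{-1}$.
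- **Brascamp–Lieb inequality** [4]. A density proportional to the $N(0,b^2I)$ density times a log-concave function has covariance at most $b^2I$.

In the upper bounds, $p/r$ is small enough that $\delta$ lies below any required constant. Since $P(U_i>\rho)\ge1/2$ and $\|X_i^\top X_i\|\le Kmp$, matrix concentration and (C4) give
$$
P(\mathcal E_\rho^c)\le pe^{-n/(16K^2p)}\le e^{-1/(32K^2h)}\le C\delta^8.\tag{6}
$$

Put $H(t)=t^2/(1+|t|)$. This function is even and convex, and
$$
H(s+t)\le2H(s)+2H(t),\qquad t^2\wedge1\le2H(t),\qquad t^2\le2H(t)+t^4.\tag{7}
$$
Let $\varepsilon^\circ_{ij}=y_{ij}^\circ-x_{ij}^\top\beta_0$. By (C1) and (C5), $|\varepsilon^\circ_{ij}|\le|\varepsilon_{ij}|\wedge2K^2\sqrt p$, so $E(\varepsilon_{ij}^\circ)^4\le C$. Suppressing the indices $i,j$, define $\gamma=f(0)$ and
$$
\varphi(t)=\tau-I(\varepsilon\le t)+\chi(\varepsilon^\circ-t),\qquad d(t)=-E\varphi(t),\qquad \zeta(t)=\varphi(t)+d(t)-\psi .
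$$

**Lemma 1.** *(a) $E\zeta(t)^2+E\zeta(t)^4\le C(|t|\wedge1+T^{-4})$.*

*(b) There is $c_0>0$ such that, for all real $g,v$, all $b\in[0,c_0]$ and $q=d(g+v)-\gamma g$,*
$$
-2vq+bq^2\le-c\{H(v)+v^2/T\}+C(Tg^4+T^{-8}).
$$

*Proof.* An $L$-Lipschitz density is bounded by $\sqrt L$. Hence the second and fourth moments of $I(\varepsilon\le0)-I(\varepsilon\le t)$ are at most $C(|t|\wedge1)$. For $|t|\le T/2$ and $1\le k\le4$,
$$
E|\chi(\varepsilon^\circ-t)|^k\le T^{-k}E(|\varepsilon^\circ|-T/2)_+^k\le CT^{-4}.\tag{8}
$$
For $|t|>T/2\ge1$, the centred fourth moment of $\chi(\varepsilon^\circ-t)$ is bounded because $\chi$ is $T^{-1}$-Lipschitz. This proves (a).

For (b), write $q=q_1+q_2$, where $q_1=d(g+v)-d(g)$ and $q_2=d(g)-\gamma g$. By (C2), (8) and the Lipschitz property of $\chi$,
$$
|q_2|\le C(g^2+T^{-4}).
$$
The function $d$ is the sum of the two nondecreasing Lipschitz functions $F(t)-\tau$ and $-E\chi(\varepsilon^\circ-t)$. Thus $q_1^2\le Cvq_1$, and for small $c_0$,
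$$
-2vq+bq^2\le-vq_1+2|vq_2|+q_2^2 .
$$
We claim that
$$
vq_1\ge2c\{H(v)+v^2/T\}-CTg^4.\tag{9}
$$
There are three cases.

- If $|v|\ge4T$, the part involving $\chi$ gives $|q_1|\ge(|v|-2T)/T\ge|v|/(2T)$. Also $H(v)\le v^2/T$.
- If $|v|<4T$ and $|g|\le1/(4L^2)$, then $f\ge1/(2L)$ within distance $1/(4L^2)$ of $g$. So $vq_1$ is at least a constant times $H(v)$. Also $v^2/T\le5H(v)$.
- If $|v|<4T$ and $|g|>1/(4L^2)$, then $H(v)+v^2/T\le20T\le CTg^4$, while $vq_1\ge0$.

This proves (9). Young's inequality gives $C|v|g^2\le cv^2/T+C'Tg^4$. For large $T$ we also have $C|v|T^{-4}\le cH(v)+C'T^{-8}$. This follows from Young's inequality when $|v|\le1$, and from $H(v)\ge|v|/2$ otherwise. Combining these bounds proves (b). ∎

Let $\mathcal F_u$ be generated by the arrivals up to time $u$ and their responses. A subject with $U_i>u$ arrives at rate
$$
\lambda_i(u)=\frac{\pi_i}{1-\pi_iu}\in[\pi_i,2\pi_i],\qquad u\le\rho ,
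$$
and its response is independent of the past. For a function $\phi$ on $\mathbb R^p$, write
$$
\langle\phi(x)\rangle_u=\frac1{rm}\sum_{i:U_i>u}\lambda_i(u)\sum_j\phi(x_{ij}),\qquad E_u(\cdot)=E\{I(\mathcal E_u)\,\cdot\}.
$$
Then $\langle1\rangle_u\le2$. By (C6), on $\mathcal E_u$ we have
$$
\|z\|^2\le(4K/\rho)\langle(x^\top z)^2\rangle_u\quad\text{for all }z\in\mathbb R^p.\tag{10}
$$

The next lemma is the main step. It splits the pilot error into a part whose fitted values have small fourth moments and a part of smaller order.

**Lemma 2.** *Under the conditions of Theorem 2.1, there are $\mathcal F_\rho$-measurable vectors $\bar G,\bar W$ such that $\tilde\beta_{\mathcal P}-\beta_0=\bar G+\bar W$ on $\mathcal E_\rho$, and*
$$
E_\rho\big\{\|\bar G\|^2+\langle(x^\top\bar G)^2\rangle_\rho\big\}\le C\delta^2,
$$
$$
E_\rho\big\{\|\bar W\|^2+\langle H(x^\top\bar W)\rangle_\rho+\langle(x^\top\bar G)^4\rangle_\rho\big\}\le C\delta^{61/30}.
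$$

*Proof.* **Step 1: a single update.** Put $\Delta(u)=\beta(u)-\beta_0$. Suppose that subject $i$ arrives at time $u$ when the current error is $\Delta$. Let
$$
a=\eta(u)/r,\qquad t=X_i\Delta,\qquad e=\psi_i+(\zeta_{ij}(t_j))_j,\qquad s=\frac1m+T^{-4}+\frac1m\sum_j(|t_j|\wedge1).
$$
With $d_i(t)=(d_{ij}(t_j))_j$, the update (1) reads
$$
\Delta^+=\Delta-\frac amX_i^\top d_i(t)+\frac amX_i^\top e .
$$
In this step, expectations are over $Y_i$ only. We have $Ee=0$ and, for $z\in\mathbb R^m$,
$$
E(z^\top e/m)^2\le Cs\,\|z\|^2/m,\qquad E(z^\top e/m)^4\le Cs\,(\|z\|^2/m)^2.\tag{11}
$$
For the part $\psi_i$, these follow from $\|V_i\|\le L$ and $\|\psi_i\|^2\le m$. For the part $\zeta$, they follow from the Cauchy–Schwarz inequality and Lemma 1(a).

Note that $\|X_i^\top q/m\|^2\le Kp\|q\|^2/m$ for all $q\in\mathbb R^m$, and that $aKp\le K\delta^{2/3}\le c_0$. Lemma 1(b) with $g=0$ therefore bounds the deterministic part of the change in $\|\Delta\|^2$. By (11), the noise adds at most $Ca^2ps=Ca\eta hs$. By (7) and Young's inequality, $C\eta h(|t_j|\wedge1)$ is at most a small multiple of $H(t_j)$ plus $C'\eta^2h^2$. Since $\eta\ge1$ and $T^{-8}\le\delta^2$, we obtain
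$$
E\|\Delta^+\|^2-\|\Delta\|^2\le\frac am\sum_j\big[-c\{H(t_j)+t_j^2/T\}+C\eta^2\delta^2\big].\tag{12}
$$

From time $\rho/4$ onward, define a linear recursion by $G(\rho/4)=0$ and
$$
G^+=(I-a\Omega_i)G+\frac amX_i^\top e,\qquad \Omega_i=X_i^\top\Gamma_iX_i/m .
$$
Put $W=\Delta-G$, $g=X_iG$ and $v=X_iW$. Then $W^+=W-(a/m)X_i^\top\{d_i(g+v)-\Gamma_ig\}$, and Lemma 1(b) gives
$$
\|W^+\|^2-\|W\|^2\le\frac am\sum_j\big[-c\{H(v_j)+v_j^2/T\}+C(Tg_j^4+T^{-8})\big].\tag{13}
$$

**Step 2: differential inequalities.** Define the following functions of $u$:
$$
D=E_u\|\Delta\|^2,\qquad H_\Delta=E_u\langle H(x^\top\Delta)\rangle_u,
$$
$$
D_W=E_u\|W\|^2,\qquad H_W=E_u\langle H(x^\top W)\rangle_u,\qquad Q=E_u\langle(x^\top G)^4\rangle_u .
$$
There are at most $n$ jumps, with bounded rates and sizes, so $D$ and $D_W$ are absolutely continuous. Their derivatives are obtained by multiplying the expected jumps by $\lambda_i(u)$ and summing over the remaining subjects. The events $\mathcal E_u$ decrease in $u$, so changes of $I(\mathcal E_u)$ contribute nonpositively. From (10), (12) and (13), almost everywhere,
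$$
D'\le-c\eta(H_\Delta+D/T)+C\eta^3\delta^2,\tag{14}
$$
$$
D_W'\le-c\eta(H_W+D_W/T)+C\eta(TQ+T^{-8}).\tag{15}
$$
The constants in these two inequalities do not depend on $A$. On $[0,\rho/2]$ we have $\eta=\eta_0$, and $\eta_0/T=\delta^{-1/30}$. Hence (14) yields
$$
D(u)\le K^2e^{-c\delta^{-1/30}}+CT\eta_0^2\delta^2\le C\eta_0^3\delta^2,\qquad \rho/4\le u\le\rho/2.\tag{16}
$$

**Step 3: fourth moments of $G$.** Condition on all the $U_i$. Number the arrivals in $(\rho/4,\rho]$ consecutively, and use these numbers as subscripts. Just before arrival $k$,
$$
G_k=\sum_{l<k}\frac{a_l}m\Pi_{kl}X_l^\top e_l,\qquad \Pi_{kl}=(I-a_{k-1}\Omega_{k-1})\cdots(I-a_{l+1}\Omega_{l+1}).
$$
Under this conditioning, the matrices $\Pi_{kl}$ are nonrandom and the $e_l$ are martingale differences.

Since $0\preceq a_l\Omega_l\preceq I$, we have $\|(I-a_l\Omega_l)z\|^2\le\|z\|^2-a_lz^\top\Omega_lz$. Also $X_l^\top X_l/m\preceq L\Omega_l$. Telescoping backward and forward gives
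$$
\sum_{l<k}\frac{a_l}m\|X_l\Pi_{kl}^\top z\|^2\le L\|z\|^2,\qquad \sum_{k>l}\frac{a_k}m\|X_k\Pi_{kl}z\|^2\le L\|z\|^2 .
$$
Put $\theta=\eta_0h$, so that $pa_l\le\theta$, and let $w_{kjl}=a_l^2\|X_l\Pi_{kl}^\top x_{kj}\|^2/m$. Then
$$
w_{kjl}\le C\theta^2,\qquad \sum_{l<k}w_{kjl}\le C\theta,\qquad \sum_{k>l}\frac{a_k}m\sum_jw_{kjl}\le C\theta a_l.\tag{17}
$$
The first bound uses $\|\Pi_{kl}\|\le1$, and the second uses the backward inequality. The third applies the forward inequality to each row of $X_l$.

By (11), the Burkholder–Rosenthal inequality and the first two bounds in (17),
$$
E(x_{kj}^\top G_k)^4\le CE\Big(\sum_lw_{kjl}s_l\Big)^2+C\sum_lw_{kjl}^2Es_l\le C\theta\sum_lw_{kjl}(Es_l^2+\theta^2).
$$
Multiply by $a_k/m$, sum over $k$ and $j$, and use the third bound in (17). Then average over the $U_i$ on $\mathcal E_{\rho/4}$. The sum over arrivals has compensator $\int\eta\langle(x^\top G)^4\rangle_u\,du$, so
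$$
\int_{\rho/4}^\rho\eta Q\,du\le C\theta^2E_{\rho/4}\sum_la_l(s_l^2+\theta^2).
$$

By (7), $s_l^2\le C\{m^{-2}+\delta^2+m^{-1}\sum_jH(t_{lj})\}$. We also have $E\sum_la_l\le\eta_0$. Summing (12) over the arrivals and using (16) gives
$$
E_{\rho/4}\sum_l\frac{a_l}m\sum_jH(t_{lj})\le C\eta_0^3\delta^2 .
$$
Since $\theta\le\eta_0\delta$ and $\theta/m\le\eta_0\delta^2$, it follows that
$$
\int_{\rho/4}^\rho\eta Q\,du\le C\eta_0^5\delta^4.\tag{18}
$$

**Step 4: the remainder.** By (18), the last term of (15) has integral at most
$$
C(T\eta_0^5\delta^4+\eta_0T^{-8})=C(\delta^{61/30}+\delta^{62/30}).
$$
The contribution of the initial value $D_W(\rho/4)=D(\rho/4)$ is multiplied by $e^{-c\delta^{-1/30}}$ by time $\rho/2$. Apply Gronwall's inequality to (15), and then integrate (15) over $[\rho/2,\rho]$. Together with (18), this gives
$$
\sup_{[\rho/2,\rho]}D_W+\int_{\rho/2}^\rho(H_W+Q)\,du\le C\delta^{61/30}.\tag{19}
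$$

**Step 5: decreasing steps.** By (7),
$$
E_u\langle(x^\top G)^2\rangle_u\le4H_\Delta+4H_W+Q.\tag{20}
$$
Put $b(u)=D_W+H_W+Q$. Then (10) and (20) give $D\le C(H_\Delta+b)$. Substituting in (14), we get
$$
D'\le-c_1\eta(H_\Delta+D)+C\eta b+C\eta^3\delta^2 ,
$$
where $c_1$ does not depend on $A$. Take $A_0=\max(1,3/c_1)$. On $[\rho/2,\rho]$, let $z=u-\rho/2+A/\eta_0$, so that $\eta=A/z$ and $z\le1$. Then
$$
(z^3D)'\le-3z^2H_\Delta+Cb+C\delta^2 .
$$
By (16), $z^3D\le C\delta^2$ at $u=\rho/2$. Integrate, use (19), and note that $z\ge\rho/4$ on $[3\rho/4,\rho]$. This gives
$$
\int_{3\rho/4}^\rho H_\Delta\,du\le C\delta^2.\tag{21}
$$

Finally, let $\bar G$ and $\bar W$ be the averages of $G$ and $W$ over $[3\rho/4,\rho]$. For $u\le\rho$ we have $\mathcal E_\rho\subset\mathcal E_u$, and $\langle\phi\rangle_\rho\le2\langle\phi\rangle_u$ for $\phi\ge0$. Jensen's inequality, (10) and (19)–(21) complete the proof. ∎

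**Lemma 3.** *Let $\bar\Gamma$ and $R$ satisfy (C3), and let $R$ be the covariance matrix of a vector of Bernoulli$(\tau)$ variables. For each $\kappa>0$ there are constants $a,C_\kappa>0$, depending only on $\kappa,K,\tau$, and laws $P_t$, $t\in\mathbb R^m$, for $Y\in\mathbb R^m$ and auxiliary variables, with the following properties.*

*(a) Each coordinate of $Y-t$ has $\tau$-quantile zero. This error vector satisfies (C2) with $L=L_0(K,\tau)$, and its matrices $\Gamma,V$ are within $\kappa$ of $\bar\Gamma,R$.*

*(b) The joint density is continuously differentiable in $t$. Its Fisher information satisfies $\mathsf I(t)\preceq C_\kappa I$ for all $t$, and $\mathsf I(t)\preceq(1+\kappa)\bar\Gamma R^{-1}\bar\Gamma$ for $\|t\|\le a/\sqrt m$.*

*Proof.* We may assume $\kappa\le1/(2K)$. Put $z_\tau=\Phi^{-1}(\tau)$ and $\sigma_j=\Phi'(z_\tau)/\bar\gamma_j$. We choose a small $s>0$ first and a small $a>0$ afterwards.

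Given $S\in\{0,1\}^m$, let the $\xi_j$ be independent standard normal variables, conditioned to lie below $z_\tau$ if $S_j=1$ and above it otherwise. With further independent standard normal variables $\xi_j'$, put
$$
w_j=\sqrt{1-s^2}\,\xi_j+s\xi_j'-z_\tau .
$$
Let $F_1$ and $F_0$ be the distribution functions of $w_j$ given $S_j=1$ and $S_j=0$, and let $F_*=F_1-F_0$. Then $\tau F_1+(1-\tau)F_0=\Phi(z_\tau+\cdot)$. For fixed $s$, all derivatives of $F_*$ are bounded. Moreover, $F_*(0)\to1$ as $s\to0$.

Choose a continuously differentiable, 1-Lipschitz radial map $u(t)$ with $\|u(t)\|\le2a/\sqrt m$, and with $u(t)=t$ for $\|t\|\le a/\sqrt m$. Define
$$
z_j=\frac{u_j(t)}{\sigma_j},\qquad v_j=\frac{\Phi(z_\tau+z_j)-\tau}{F_*(z_j)},
$$
so that $\|v\|\le Ca/\sqrt m$. Let $\mathcal Q$ be a law on $\{0,1\}^m$ with mean $\tau\mathbf 1$ and covariance $R$. Under $P_t$, give $S$ the density
$$
1-v^\top R^{-1}(S-\tau\mathbf 1)
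$$
with respect to $\mathcal Q$, and set $Y_j=t_j+\sigma_j(w_j-z_j)$. This density is $1+O(a)$ uniformly. Hence $S$ has mean $\tau\mathbf1-v$, and its covariance is $R+O(a)$ in operator norm.

The distribution function of $w_j$ is $\Phi(z_\tau+\cdot)-v_jF_*$, which equals $\tau$ at $z_j$. For small $a$, the density of $Y_j-t_j$ at zero is within $\kappa$ of $\bar\gamma_j$. Its Lipschitz constant and fourth moment are then bounded in terms of $K$ and $\tau$ alone.

Given $S$, the indicators $I(w_j\le z_j)$ are independent with means $F_0(z_j)+F_*(z_j)S_j$. With $D_*=\operatorname{diag}\{F_*(z_j)\}$, their covariance is therefore
$$
D_*\operatorname{Cov}(S)D_*+\operatorname{diag}\{\tau(1-\tau)-F_*(z_j)^2\operatorname{Var}(S_j)\}.
$$
This is within $\kappa$ of $R$ when $s$ and then $a$ are small, uniformly in $m$. Part (a) follows.

Take $(S,\xi)$ as the auxiliary variables. The law of $\xi$ given $S$ is free of $t$. Given $(S,\xi)$, the $Y_j$ are independent normal variables with variances $s^2\sigma_j^2$, and their means depend on $t$ only through $t-u(t)$. Writing dots for Jacobians, we obtain
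$$
\mathsf I(t)\preceq(1+Ca)\,\dot v^\top R^{-1}\dot v+Cs^{-2}(I-\dot u)^\top(I-\dot u).
$$
This proves the global bound. For $\|t\|\le a/\sqrt m$, the second term vanishes and $\dot v$ is diagonal. Its entries tend uniformly to $\bar\gamma_j/F_*(0)$ as $a\to0$. Together with (C3), this proves the local bound. ∎

**Proof of Theorem 2.1.** On $\mathcal E_\rho$, apply Lemma 2. On its complement, the squared error is at most $K^2$, and (6) applies. ∎

**Proof of Theorem 2.2.** Write $g_{ij}=x_{ij}^\top\bar G$, $v_{ij}=x_{ij}^\top\bar W$ and $t_{ij}=g_{ij}+v_{ij}$. Let $\zeta_{ij}^0$ be the conditionally centred version of $I(\varepsilon_{ij}\le0)-I(\varepsilon_{ij}\le t_{ij})$, and put $q_{ij}=F_{ij}(t_{ij})-\tau-\bar\gamma_{ij}g_{ij}$. On $\mathcal E_\rho$, equation (2) gives
$$
\tilde\beta-\beta_0-\Lambda=\bar W+B_1-B_2+B_3+B_4,
$$
where, with sums over $\mathcal I$,
$$
B_1=\alpha rm\hat M^{-1}\bar G,\qquad B_2=\hat M^{-1}\sum Z_i^\top q_i,
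$$
$$
B_3=\hat M^{-1}\sum Z_i^\top\zeta_i^0,\qquad B_4=(\hat M^{-1}-M^{-1})\sum Z_i^\top\psi_i .
$$
Given $\mathcal F_\rho$, the remaining subjects enter $\mathcal I$ independently with probabilities $(1-\rho)\lambda_i(\rho)$. We use repeatedly that
$$
\|\hat M^{-1}\|\le(\alpha rm)^{-1},\qquad M\succeq crmI,\qquad Z_i^\top Z_i\preceq KJ_i,\qquad \operatorname{tr}J_i\le Cmp .
$$

*The term $B_1$.* Let $M_0=E(\hat M\mid\mathcal F_\rho)$ and $z=M_0^{-1}\bar G$. On $\mathcal E_\rho$ we have $M_0\succeq crmI$. The identity $\hat M^{-1}\bar G=z-\hat M^{-1}(\hat M-M_0)z$ gives
$$
\|B_1\|\le C\alpha\|\bar G\|+\|(\hat M-M_0)z\| .
$$
Since $J_i^2\preceq CmpJ_i$, the last term has conditional second moment at most $Cmp\,z^\top M_0z\le Ch\|\bar G\|^2$. Thus $E_\rho\|B_1\|^2\le C(\alpha^2+h)\delta^2$.

*The term $B_2$.* Since $\sum Z_i^\top Z_i\preceq K\hat M$, we have $\|B_2\|^2\le K(\alpha rm)^{-1}\sum\|q_i\|^2$. Also,
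$$
|q_{ij}|\le C(|v_{ij}|\wedge1)+Cg_{ij}^2+\kappa|g_{ij}| .
$$
Lemma 2 gives $E_\rho\|B_2\|^2\le C\alpha^{-1}(\delta^{1/30}+\kappa^2)\delta^2$.

*The term $B_3$.* Lemma 2 and (7) imply
$$
E_\rho\sum_{i\in\mathcal I}\sum_j(|t_{ij}|\wedge1)\le Crm\delta.\tag{22}
$$
Given $\mathcal F_\rho$ and $\mathcal I$, the vectors $\zeta_i^0$ are independent and centred, with second moments at most $C\sum_j(|t_{ij}|\wedge1)$. Hence
$$
E_\rho\|B_3\|^2\le C(\alpha rm)^{-2}\,mp\cdot rm\delta=C\alpha^{-2}h\delta\le C\alpha^{-2}\sqrt\nu\,\delta^2 .
$$

*The term $B_4$.* Given $\mathcal I$, the sum $\sum Z_i^\top\psi_i$ is centred with covariance at most $C\hat M$. Use $\hat M^{-1}-M^{-1}=M^{-1}(M-\hat M)\hat M^{-1}$ and $E\hat M=M+\alpha rmI$. With $\|\cdot\|_F$ the Frobenius norm,
$$
\begin{aligned}
E\|B_4\|^2&\le\frac{C}{\alpha rm}E\|(\hat M-M)M^{-1}\|_F^2\\
&\le\frac C{\alpha rm}\big(\alpha^2p+mp\operatorname{tr}M^{-1}\big)\le C\Big(\alpha+\frac h\alpha\Big)\frac p{rm}.
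\end{aligned}
$$

On $\mathcal E_\rho^c$, the remainder is $-\beta_0-\Lambda$. Its second moment given the $U_i$ is at most $C(1+|\mathcal I|/r)$. By (6) and the Cauchy–Schwarz inequality, this event contributes at most $C\delta^4$. Lemma 2 bounds $\bar W$. Since $h\le\nu$ and $\delta^2\le2p/(rm)\le2\nu$, these bounds prove (3).

Next, $V\succeq cM^{-1}$ and $\operatorname{tr}M\le Crmp$. Therefore
$$
\operatorname{tr}V\ge\frac{cp}{rm},\qquad \sum_k\frac1{V_{kk}}\le\operatorname{tr}V^{-1}\le Crmp.\tag{23}
$$
The first bound and (3) give the assertion on the mean squared error.

For $z\ne0$, the variable $z^\top\Lambda$ is a sum of independent centred terms. Each is bounded by
$$
\|M^{-1}z\|\,\|Z_i\|\sqrt m\le C(\nu\,z^\top Vz)^{1/2}.
$$
By the Berry–Esseen theorem, its standardized law is within $C\sqrt\nu$ of $N(0,1)$ in Kolmogorov distance.

Let $b_k=V_{kk}^{-1/2}E|\tilde\beta_k-\beta_{0k}-\Lambda_k|$. By Markov's inequality, the $k$th Kolmogorov distance in the theorem is at most $C\sqrt\nu+2\sqrt{b_k}$. By (3), (23) and the Cauchy–Schwarz inequality, $p^{-1}\sum_kb_k\to0$. This proves the averaged statement. For fixed $p$, (3) and (23) show that the standardized remainder tends to zero, and the Cramér–Wold device gives joint normality. ∎

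**Proof of Theorem 3.1.** For (a), we have $V_i\preceq(1+K\kappa)R_i$ and $M\succeq(1-\rho)^2\sum_i\pi_i^*J_i$. Thus
$$
\operatorname{tr}V\le(1+K\kappa)(1-\rho)^{-2}\mathcal L_r .
$$
The right side of (3) is at most $\{C\sqrt\kappa+o(1)\}\mathcal L_r$. The triangle inequality in $L^2$ proves (a).

For (b) and (c), fix $\kappa'\in(0,\kappa]$. Give subject $i$ the law of Lemma 3 with tolerance $\kappa'$ and $t=X_i\beta$. Reveal its auxiliary variables whenever it is sampled, which can only reduce the minimax risk.

Fix $B>0$ and put $b=B/\sqrt{rm}$. Let the coordinates of $\beta$ be independent, with the squared-cosine density on $[-b,b]$. The prior information is at most $10b^{-2}I$. Since $pb^2\to0$, these models belong to $\mathcal M(\kappa)$ for large $n$.

The selection rules contribute factors to the likelihood that are free of $\beta$. The scores of the successively sampled subjects are martingale differences. The Fisher information of the whole experiment is therefore
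$$
\sum_iP_\beta(i\text{ is sampled})\,X_i^\top\mathsf I_i(X_i\beta)X_i .
$$
Under the joint law with the prior, define
$$
\bar\pi_i=P(i\text{ is sampled}),\qquad N=\sum_iP\big(i\text{ is sampled},\ \|X_i\beta\|^2>a^2/m\big).
$$
By Lemma 3, the mean information plus the prior information is at most $M_1+M_2$, where
$$
M_1=(1+\kappa')\sum_i(\bar\pi_i+\kappa'r/n)J_i,\qquad M_2\succeq0,\qquad \operatorname{tr}M_2\le rmp\Big(\frac{KC_{\kappa'}N}r+\frac{10}{B^2}\Big).
$$
The probabilities $(\bar\pi_i+\kappa'r/n)/(1+\kappa')$ are feasible in (4), and $M_1\succeq c\kappa'rmI$. By the van Trees inequality and convexity of the trace of the inverse, the Bayes risk is at least
$$
\operatorname{tr}M_1^{-1}-\|M_1^{-1}\|^2\operatorname{tr}M_2\ge\mathcal L_r\Big\{(1+\kappa')^{-2}-\frac C{\kappa'^2}\Big(\frac{C_{\kappa'}N}r+\frac1{B^2}\Big)\Big\}.\tag{24}
$$

It remains to show that $N/r\to0$ uniformly over the schemes considered. For a response-free scheme, selection is independent of $\beta$. Since $E\|X_i\beta\|^2\le Kmpb^2$, Markov's inequality gives $N/r\le KB^2\nu/a^2\to0$.

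For a sequential scheme we have two bounds. First, $\|X_i\beta\|^2\le KB^2p^2/r$, so $N=0$ whenever $\nu p\le a^2/(KB^2)$. Second, each $x_{ij}^\top\beta$ is sub-Gaussian with variance proxy $Kpb^2$. Jensen's inequality then gives $E\exp\{\|X_i\beta\|^2/(4Kmpb^2)\}\le2$, and so
$$
\frac Nr\le\frac{2n}r\exp\Big(-\frac{a^2}{4KB^2\nu}\Big).
$$
Under the condition in (c), these two bounds together imply $N/r\to0$.

In (24), let $n\to\infty$, then $B\to\infty$, and then $\kappa'\to0$. This proves the lower bounds. The double limit follows from (a) by letting $\kappa\to0$ and then $\rho\to0$. ∎

**Proof of Theorem 3.2.** The upper bound in (a) follows from Theorem 2.1 with uniform probabilities when $p\le cr$. Otherwise it follows by using the zero estimator.

For the term $p/(rm)$ in the lower bound, use the preceding construction with $B=1$. The prior lies in the unit ball. By the global bound in Lemma 3, the total information has trace at most a constant times $rmp$, for every $m$. The van Trees inequality gives a risk of at least $cp/(rm)$.

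For the term $p^2/r^2$, we build into the dependence structure a regression with one-sided errors, a classical nonregular model [15]. Put $z_\tau=\Phi^{-1}(\tau)$ and $\sigma_i=\Phi'(z_\tau)/\gamma_i$, and let $e_i\sim N(-\sigma_iz_\tau,\sigma_i^2)$. Take three independent objects:

- $e_i^+$, with the law of $e_i$ given $e_i>0$;
- $e_i^-$, with the law of $-e_i$ given $e_i<0$;
- a vector $S_i$ of Bernoulli$(\tau)$ variables with covariance $R_i$.

Set
$$
\varepsilon_{ij}=(1-S_{ij})e_i^+-S_{ij}e_i^- .
$$
Each $\varepsilon_{ij}$ has the same normal law as $e_i$. Moreover, $\Gamma_i=\bar\Gamma_i$ and $V_i=R_i$, so this model belongs to $\mathcal M(0)$. When subject $i$ is sampled, reveal $S_i$, $x_i^\top\beta+e_i^+$ and $x_i^\top\beta-e_i^-$. These determine $Y_i$.

Write $\operatorname{Ent}$ for differential entropy and $\operatorname{MI}$ for mutual information. Let $e$ be either of $e_i^\pm$. Its density is $\exp\{-\Psi(y)\}I(y>0)$, where $\Psi$ is a convex quadratic with $\Psi''\le C$ and $\exp(-\Psi)\le C$ on $\mathbb R$. Let $t$ be independent of $e$, with mean zero and variance $\sigma^2\in(0,K]$.

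With $y_-=\max(-y,0)$, the function $\exp\{-\Psi(y)-y_-/\sigma\}$ has integral at most $1+C\sigma$ over $\mathbb R$. Entropy is at most cross-entropy against the normalized version of this function. Hence
$$
\begin{aligned}
\operatorname{MI}(t;t+e)&=\operatorname{Ent}(t+e)-\operatorname{Ent}(e)\\
&\le\log(1+C\sigma)+E\{\Psi(t+e)-\Psi(e)\}+\sigma^{-1}E(t+e)_-\le C\sigma .
\end{aligned}\tag{25}
$$
Here the middle term equals $\Psi''\sigma^2/2$. Also $E(t+e)_-\le C\sigma^2$, because $e$ is positive with bounded density.

Give $\beta$ the $N(0,b^2I)$ prior conditioned on $\|\beta\|\le1$, with $b=\sqrt p/(2r)$. The conditioning event has probability at least $1/2$. Every likelihood factor is log-concave in $\beta$. By the Brascamp–Lieb inequality, after any sampling history the posterior variance of $x_i^\top\beta$ is at most $Kpb^2=Kh^2/4$.

The two revealed endpoints are independent given $\beta$, and $S_i$ carries no information. By (25), each sampled subject therefore adds at most $Ch$ to the mutual information. Apply the chain rule over $n$ steps, with empty observations after stopping. This gives $\operatorname{MI}(\beta;\text{data})\le Chr=Cp$.

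The prior density is at most twice the Gaussian density, so $\operatorname{Ent}(\beta)\ge p\log b-\log2$. If an estimator has Bayes risk $\mathsf R$, the Gaussian maximum-entropy bound gives $\operatorname{Ent}(\beta\mid\text{data})\le(p/2)\log(C\mathsf R/p)$. It follows that $\mathsf R\ge cpb^2$, and hence
$$
\mathcal R^{\rm seq}(0)\ge cp^2/r^2.\tag{26}
$$
This proves (a). The constant in (26) depends only on $\tau$ and the bounds on $\gamma_i$ and $\|x_i\|^2/p$. In particular, it does not depend on $R_i$.

For (b), take $\gamma_i=1$ and let $x_i/\sqrt p$ cycle through the coordinate vectors. Then $n^{-1}\sum_ix_ix_i^\top\succeq I/2$. Fix $\omega\in(0,1)$. With probability $\omega$, let $S$ have independent Bernoulli$(\tau)$ coordinates. Otherwise, place ones on a uniformly random subset whose size is $\lfloor m\tau\rfloor$ or $\lceil m\tau\rceil$, with mean $m\tau$.

Take $R_i=\operatorname{Cov}(S)$. This matrix is exchangeable, with eigenvalues in $[\omega\tau(1-\tau),1]$, so (C3)–(C5) hold for a constant $K$ depending on $\omega$ and $\tau$. Its eigenvalue in the direction $\mathbf1$ is
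$$
\lambda=m^{-1}\operatorname{Var}\Big(\sum_jS_j\Big)\le\omega+m^{-1}I(m\tau\notin\mathbb Z).
$$
Hence $J_i=(m/\lambda)x_ix_i^\top$ and $\mathcal L_r\le2\lambda p/(rm)$. By (26),
$$
\frac{\mathcal R^{\rm seq}(0)}{\mathcal L_r}\ge\frac{c(\tau)}{\lambda}\,\frac{mp}r .
$$
Choosing $\omega$ small proves (b). ∎

**Proof of Theorem 3.3.** The expected sample size is at most $r_0+(r-r_0)=r$. We first show that
$$
\hat\kappa=\max(\|\hat\Gamma-\Gamma\|,\|\hat V_0-V_0\|)
$$
tends to zero in probability. Let $t_{ij}$ be the errors in the fitted values in Step 1. We have $|\mathcal I_0|/r_0\to1/2$ in probability. By (6) and (22), applied with budget $r_0$,
$$
\mu:=\frac1{|\mathcal I_0|}\sum_{i\in\mathcal I_0}\sum_j(|t_{ij}|\wedge1)=O_p\big(\sqrt{mp/r_0}\big)=o_p(1).
$$

Condition on the pilot sample and $\mathcal I_0$. The average of $\|\hat\psi_i-\psi_i\|^2$ has mean at most $C\mu$. By matrix concentration, the average of $\psi_i\psi_i^\top$ differs from $V_0$ by $O_p[\{m\log(2m)/r_0\}^{1/2}]=o_p(1)$. The Cauchy–Schwarz inequality now gives $\|\hat V_0-V_0\|=o_p(1)$ before clipping.

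Each diagonal entry of $\hat\Gamma$ has conditional bias at most $C(b_0+\mu)$. By Hoeffding's inequality, the largest deviation of an entry from its mean is $O_p[b_0^{-1}\{\log(2m)/r_0\}^{1/2}]=o_p(1)$. Clipping at most doubles the operator-norm errors and makes them bounded. Thus $E\hat\kappa^2\to0$.

By the argument for (6), the check in Step 3 fails with probability at most $C\delta^8$. This event contributes $o(\mathcal L_r)$ to the risk. When the check succeeds, condition on all of Step 1. The unused subjects keep their original laws, and the used subjects contribute nothing to (1) or (2). Theorem 2.2 therefore applies with $\kappa=\hat\kappa$.

Let $n_0$ be the number of subjects used in Step 1, and let $M_+$ be the matrix $M$ before their covariates are set to zero. Then $M\succeq crmI$, $M_+\succeq M$ and $\operatorname{tr}(M_+-M)\le Cn_0mp$. Hence
$$
\operatorname{tr}V\le(1+C\hat\kappa)\operatorname{tr}M^{-1}\le(1+C\hat\kappa)\Big\{\operatorname{tr}M_+^{-1}+C\frac{n_0}r\mathcal L_r\Big\}.
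$$
We also have $\hat\Gamma\hat V_0^{-1}\hat\Gamma\succeq(1+C\hat\kappa)^{-1}\Gamma V_0^{-1}\Gamma$. Rescaling an optimal design gives $\mathcal L_{r-r_0}\le r\mathcal L_r/(r-r_0)$. By the choice of probabilities in Step 2,
$$
\operatorname{tr}M_+^{-1}\le(1-\rho)^{-2}(1+C\hat\kappa)\frac r{r-r_0}\mathcal L_r .
$$
Take expectations, using $En_0=r_0=o(r)$ and $E\hat\kappa^2\to0$. The linear term has second moment at most $\{(1-\rho)^{-2}+o(1)\}\mathcal L_r$. By (3), the remainder has second moment at most $\{C\alpha+o(1)\}\mathcal L_r$. The triangle inequality in $L^2$ completes the proof. ∎
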